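\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{discussion}[theorem]{Discussion}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{{\bar a}}

\begin{document}

\title{The Hash-and-Forward Threshold for the Restricted Two-Way Relay Channel with Finite Relay Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes exchange messages through a relay that stores only $m$ bits. We ask how closely they can approach a weighted sum rate on Shannon's inner bound for the two-way channel formed by the uplink. Y\i lmaz and Knopp gave an entropy condition on the downlink under which hash-and-forward attains this bound. With unlimited memory the condition is not necessary.

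We show that it is the exact threshold for relaying with little memory. Assume non-adaptive encoders and a finite-alphabet uplink with positive transition probabilities that satisfies a regularity condition. The gap is exponentially small in $m$ above the threshold, $O(\log m/m)$ at the threshold, and $\Omega(\sqrt{\log m/m})$ below it, for every relay strategy. For the noisy modulo-2 adder uplink, with common-message downlink capacity strictly between the uplink capacity and one bit, the last order is exact. On that channel, adaptive encoders reduce the gap to $O(\log m/m)$, although they do not increase capacity.
\end{abstract}

\section{Introduction}

\subsection{Related Work on Two-Way and Finite-Memory Relaying}

In the separated two-way relay (TWR) channel, a relay node (RN) observes a noisy function $Y$ of two inputs $X_1,X_2$ and broadcasts to their senders. If the senders saw $Y$ themselves, non-adaptive coding would give Shannon's inner bound \cite{shannon}. Y\i lmaz and Knopp \cite{yk} showed that hash-and-forward (HF) relaying attains this bound when the downlink supports the rate $\max\{H(Y|X_1),H(Y|X_2)\}$. Closely related compression schemes appear in \cite{tuncel,gunduz}. For deterministic uplinks and non-adaptive encoders they achieve capacity \cite{ongdet}.

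On a noisy uplink HF forwards all of the noise, which can be wasteful. For the modulo-2 adder, the RN may instead decode the sum of two linear codewords, and the downlink then only has to carry the message rate \cite{yk,ongff}.

These results let the RN store arbitrarily long blocks. Limited relays have been studied on one-way line networks by Niesen, Fragouli and Tuninetti \cite{nft} and by Yang et al.\ \cite{yang}, mainly as the number of hops grows. Low-space streaming decoders for adversarial errors are treated in \cite{ggs}. The closest converses concern Cover's problem \cite{wu,liu,egn}. There the destination has its own noisy observation, and for generic channels the full cooperative rate requires the relay to convey its observation, whatever its memory. The modulo-2 adder shows that the two-way analogue of this statement is false.

\subsection{Contributions}

We ask how much memory the RN needs in order to come within $\Delta$ of Shannon's inner bound. For non-adaptive encoders and uplinks that are positive and regular (Section~\ref{sec:model}), the answer changes exactly at the HF condition.
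\begin{itemize}
\item If the condition fails, by however little, every strategy needs $\Omega(\Delta^{-2}\log(1/\Delta))$ bits (Theorem~\ref{th:outer}). This is the main result. It applies even when the downlink is much faster than the message rates.
\item If the condition holds strictly, a running hash of $O(\log(1/\Delta))$ bits suffices (Theorem~\ref{th:hash}). This order is optimal when the downlink transition probabilities are positive. At equality, $O(\Delta^{-1}\log(1/\Delta))$ bits suffice.
\item For the modulo-2 adder, with a downlink faster than the uplink but below the threshold, the memory needed is $\Theta(\Delta^{-2}\log(1/\Delta))$. It falls to $O(\Delta^{-1}\log(1/\Delta))$ if the nodes adapt to the downlink signal (Theorem~\ref{th:adder}).
\end{itemize}

Several tools are borrowed. The converse uses the closeness of a good code's output to a product law \cite{sv}, a change of measure on the moderate-deviations scale \cite{aw}, and Maurey's device of approximating a mean by a few samples. The running hash combines the decoder of \cite{tuncel} with the random-trellis analysis of \cite{viterbi}. The adaptive scheme is a linear version of stop-feedback coding \cite{ppv}.

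\section{Information-Theoretic System Model}\label{sec:model}

All alphabets are finite. Information is measured in nats and memory in bits. For $a\in\{1,2\}$, let $\ba$ be the other node. The uplink is a memoryless channel $W(y|x_1,x_2)$. \emph{Throughout, $|\mathcal Y|\ge2$ and $w=\min W(y|x_1,x_2)>0$.} The downlink is an independent memoryless channel $p(v_1,v_2|u)$, and node $a$ observes $V_a$.

An \emph{$m$-bit RN} has a state $\sigma_i\in\{0,1\}^m$, with $\sigma_0$ fixed, and operates by
\[
U_i=f_i(\sigma_{i-1}),\qquad \sigma_i=g_i(\sigma_{i-1},Y_i).
\]
The maps are arbitrary and may depend on the time and on the codebooks. The two nodes have unlimited memory and independent uniform messages $M_1,M_2$. Encoders are \emph{restricted} if $X_a^n$ is a function of $M_a$. They are \emph{adaptive} if $X_{a,i}$ may also depend on $V_a^{i-1}$. We write $R_a$ for the rate \emph{received} by node $a$. A rate pair is achievable if the average error probability can be made to vanish as $n\to\infty$, with $m$ fixed.

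Fix weights $\lambda_1,\lambda_2\ge0$ such that $A=\{a:\lambda_a>0\}$ is nonempty. For independent inputs with laws $p=(p_1,p_2)$, put
\[
S(p)=\sum_a\lambda_a I(X_\ba;Y|X_a),\qquad S^*=\max_pS(p).
\]
Thus $S^*$ is the largest weighted sum rate in Shannon's inner bound. We study the gap
\[
\Delta(m)=S^*-\sup(\lambda_1R_1+\lambda_2R_2),
\]
where the supremum is over pairs achievable with restricted encoders and an $m$-bit RN.

Let $\mathcal P$ be the set of maximizers of $S$. Let $\mathcal E$ be the convex hull of the pairs $(H(Y|X_1),H(Y|X_2))$ for $p\in\mathcal P$. Both sets are compact. The \emph{hashing margin} is
\begin{equation}\label{eq:mu}
\mu=\max_{h\in\mathcal E}\ \max_{p(u)}\ \min_{a\in A}\ \bigl[I(U;V_a)-h_a\bigr].
\end{equation}
The inequality $\mu\ge0$ is the condition of \cite{yk}, evaluated at optimal inputs and extended to allow time sharing and unequal downlinks.

We call $(W,\lambda)$ \emph{regular} if the following holds for all $p\in\mathcal P$, $a\in A$ and $x\in\mathcal X_a$. Consider the channel from $X_\ba$ to $Y$ obtained by fixing $X_a=x$. Under every prior that produces the same output law as $p_\ba$, different output letters must give different posteriors.

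For example, suppose $|\mathcal Y|\ge\max_a|\mathcal X_a|$. For almost every $W$, these channel matrices have full row rank and no zero $2\times2$ minor. Regularity then says only that no maximizer makes an input $X_\ba$ with $a\in A$ constant.

Constants below may depend on the channels and on $\lambda$, but not on $m$.

\section{Outer Bound}\label{sec:outer}

\begin{theorem}\label{th:outer}
Let $(W,\lambda)$ be regular.
\begin{enumerate}
\item[(a)] If $\mu<0$, there is $c>0$ such that $\Delta(m)\ge c\sqrt{\ln m/m}$ for all large $m$.
\item[(b)] If all probabilities $p(v_a|u)$ are positive, then $\Delta(m)\ge e^{-O(m)}$, whatever the value of $\mu$.
\end{enumerate}
\end{theorem}

The idea of (a) is as follows. In a stretch of $L=\Theta(m)$ channel uses, the RN cannot convey or store all of its observation. We show, however, that a code losing only $o(\sqrt{L\ln L})$ nats looks locally like uncoded transmission with probability at least $L^{-1/4}$. On that event the posterior of the other node's input essentially determines the observation. Discarding a constant fraction of the observation then costs $\Omega(L)$ nats.

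\subsection{Reduction to a Window}

A \emph{window} of length $L$ consists of the following random variables.
\begin{itemize}
\item Independent input sequences $\X_1,\X_2$ of length $L$, and a state $\sigma\in\{0,1\}^m$ that may depend on them arbitrarily.
\item The output $\Y$, which has law $W^L(\cdot|\X_1,\X_2)$ given $(\X_1,\X_2,\sigma)$.
\item A function $(\mathbf U,\sigma')\in\mathcal U^L\times\{0,1\}^m$ of $(\sigma,\Y)$, and the downlink outputs $\mathbf V_1,\mathbf V_2$ for the input $\mathbf U$.
\end{itemize}
Put $K_a=(\X_a,\sigma)$ and $J_a=(\mathbf V_a,\sigma')$. The \emph{loss} of the window is
\[
\Lambda=LS^*-\sum_a\lambda_aI(\X_\ba;J_a|K_a).
\]
Let $\Lambda(L,m)$ be the infimum of the loss over all windows.

\begin{lemma}\label{lem:window}
For every $L$, we have $\Delta(m)\ge\Lambda(L,m)/L$.
\end{lemma}
\begin{proof}
Cut a code of length $n$ into consecutive blocks of length $L$, ignoring a final incomplete block. Each block is a window, whose variables we mark by $(j)$. Fano's inequality and the chain rule give
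\begin{align*}
nR_a-o(n)&\le I\bigl(X_\ba^n;J_a^{(1)},J_a^{(2)},\ldots\,\big|\,X_a^n\bigr)\\
&=\sum_j\Bigl[H(J_a^{(j)}|J_a^{(<j)},X_a^n)-H(J_a^{(j)}|J_a^{(<j)},X_1^n,X_2^n)\Bigr].
\end{align*}
The first entropy is at most $H(J_a^{(j)}|K_a^{(j)})$. Since the encoders are restricted, the second equals $H(J_a^{(j)}|K_a^{(j)},\X_\ba^{(j)})$. Multiply by $\lambda_a$, sum over $a$, and let $n\to\infty$.
\end{proof}

We next decompose the loss. Let $p^{(i)}$ be the pair of marginal laws of $X_{1,i}$ and $X_{2,i}$. Let $Q_{a,i}(\cdot)$ be the conditional law of $Y_i$ given $X_{a,i}$ alone. It is a function of $K_a$. Define
\[
F_a(\y)=\frac{P(\y|K_a)}{\prod_iQ_{a,i}(y_i)},\qquad
D_a=\E\ln F_a(\Y),\qquad
\Gamma_a=I(\X_\ba;\Y|J_a,K_a).
\]
The quantity $D_a=\sum_iH(Y_i|X_{a,i})-H(\Y|K_a)$ is the divergence of the law of $(K_a,\Y)$ from the \emph{reference law} $P_{K_a}\prod_iQ_{a,i}$. The Markov chain $\X_\ba-(\Y,K_a)-J_a$ gives
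\[
I(\X_\ba;J_a|K_a)=I(\X_\ba;\Y|K_a)-\Gamma_a=\sum_iI(X_{\ba,i};Y_i|X_{a,i})-D_a-\Gamma_a .
\]
Hence the loss is a sum of nonnegative terms:
\begin{equation}\label{eq:split}
\Lambda=\sum_i\bigl[S^*-S(p^{(i)})\bigr]+\sum_a\lambda_a(D_a+\Gamma_a).
\end{equation}

\subsection{The Loss of a Window}

\begin{lemma}\label{lem:main}
Let $(W,\lambda)$ be regular, let $\mu<0$, and put $L=\lceil2m/|\mu|\rceil$. There is $c>0$ such that $\Lambda(L,m)\ge c\sqrt{L\ln L}$ for all large $m$.
\end{lemma}
\begin{proof}
Suppose instead that $\Lambda(L,m)=o(\sqrt{L\ln L})$ along a sequence $m\to\infty$. All limits below are along this sequence. Put $\delta=|\mu|/8$. Call an event \emph{negligible} if its probability is $o(L^{-1/4})$.

\medskip\noindent\emph{Step 1: choice of the window.}
Choose a window that comes within $1$ of the infimum of
\begin{equation}\label{eq:pen}
\Lambda+L^{-1/2}\sum_{a,i}H(X_{a,i}).
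\end{equation}
The added term is $O(\sqrt L)$, so this window also has loss $o(\sqrt{L\ln L})$. By \eqref{eq:split},
\begin{equation}\label{eq:small}
D_a+\Gamma_a=o(\sqrt{L\ln L})\qquad(a\in A).
\end{equation}
By \eqref{eq:split} and compactness, the average distance of the $p^{(i)}$ from $\mathcal P$ tends to zero. Put $\Sigma_a=\sum_iH(Q_{a,i})$, which is a function of $\X_a$. After passing to a subsequence, $\E\Sigma_a/L\to h_a$ for some $h\in\mathcal E$.

We claim that $\Sigma_a$ concentrates. Let $T=\lfloor\Sigma_a\rfloor$. Conditioning on a value of $T$ keeps the inputs independent, and so gives another window. On average it changes each mutual information by at most $H(T)=O(\ln L)$. Near-minimality in \eqref{eq:pen} therefore forces
\[
\sum_iI(X_{a,i};T)=O(\sqrt L\ln L).
\]
By the Cauchy--Schwarz and Pinsker inequalities,
\[
\operatorname{Var}\Sigma_a\le1+L\sum_i\operatorname{Var}\E[H(Q_{a,i})|T]=O(L^{3/2}\ln L).
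\]
Chebyshev's inequality shows that $\{\Sigma_a<L(h_a-\delta/2)\}$ is negligible.

Let $a\in A$. Suppose an event determined by $(K_a,\Y)$ has reference probability at most $e^{-c'L}$. By data processing for divergence, its true probability is at most $(D_a+\ln2)/(c'L)$, so it is negligible. Apply Hoeffding's inequality under the reference law, conditionally on $K_a$, and use the concentration of $\Sigma_a$. For every fixed $\eta'>0$ and $b\in\mathcal Y$, it follows that the events
\begin{equation}\label{eq:negl}
\Bigl\{-\sum_i\ln Q_{a,i}(Y_i)<L(h_a-\delta)\Bigr\}
\quad\text{and}\quad
\Bigl\{\frac1L\sum_i\frac{\mathbf 1\{Y_i=b\}}{Q_{a,i}(b)}>1+\eta'\Bigr\}
\end{equation}
are negligible.

\medskip\noindent\emph{Step 2: an event on which the code looks uncoded.}
Put $\ell_{a,i}(b)=W(b|X_{1,i},X_{2,i})/Q_{a,i}(b)$. Let $\Y^{i\to b}$ be $\Y$ with its $i$th letter replaced by $b$. Bayes' rule gives
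\begin{equation}\label{eq:rho}
\rho_{a,i,b}:=\frac{F_a(\Y^{i\to b})}{F_a(\Y)}
=\E\Bigl[\frac{\ell_{a,i}(b)}{\ell_{a,i}(Y_i)}\Bigm|\Y,K_a\Bigr]\in[w^2,w^{-2}].
\end{equation}
With sums over $a\in A$, $i\le L$ and $b\in\mathcal Y$, define
\[
\Psi=\frac1L\sum_{a,i,b}(\rho_{a,i,b}-1-\ln\rho_{a,i,b}),\qquad
\Phi=-\frac1L\sum_{a,i,b}\ln\rho_{a,i,b}.
\]
Both are functions of $(\X_1,\X_2,\sigma,\Y)$, bounded uniformly in $L$. Every term of $\Psi$ is nonnegative. We claim that, for each fixed $\eta>0$ and all large $L$,
\begin{equation}\label{eq:G}
P(G)\ge L^{-1/4},\qquad\text{where } G=\{\Psi\le\eta\}.
\end{equation}

We first compare $\Phi$ with $\Psi$. Fix $a\in A$ and $b$. Given the inputs, both $\ell_{a,i}(b)/\ell_{a,i}(Y_i)$ and $\mathbf 1\{Y_i=b\}/Q_{a,i}(b)$ have mean $\ell_{a,i}(b)$. Their differences are bounded and conditionally independent over $i$. By Hoeffding's inequality and \eqref{eq:negl}, the average
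\[
\alpha=\frac1L\sum_i\frac{\ell_{a,i}(b)}{\ell_{a,i}(Y_i)}
\]
exceeds $1+2\eta'$ only on a negligible event. By \eqref{eq:rho},
\[
\frac1L\sum_i\rho_{a,i,b}=\E[\alpha|\Y,K_a]\le1+2\eta'+w^{-2}P(\alpha>1+2\eta'\mid\Y,K_a).
\]
By Markov's inequality, this is at most $1+3\eta'$ outside a negligible event. Taking $\eta'=\eta/(12|\mathcal Y|)$ shows that $\{\Phi<\Psi-\eta/2\}$ is negligible.

Suppose now that \eqref{eq:G} fails for arbitrarily large $L$. For such $L$, eventually $P(\Phi<\eta/2)\le2L^{-1/4}$. Let each coordinate of $\Y$ jump independently to each letter of $\mathcal Y$ at rate one. Let $P_t$ be the law of $(\X_1,\X_2,\sigma,\Y)$ after time $t$, and keep the functions $F_a$ and $\Phi$ unchanged. The effect is to replace $W$ by a channel whose entries differ from those of $W$ by at most $|\mathcal Y|t$. With $\kappa=|\mathcal Y|^3/w$, it follows that
\begin{equation}\label{eq:chi}
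\E_0\bigl[(dP_t/dP_0)^2\bigr]\le e^{\kappa t^2L},\qquad D(P_t\|P_0)\le\kappa t^2L.
\end{equation}
Put $t_0=\sqrt{\ln L/(8\kappa L)}$. For $t\le t_0$, the Cauchy--Schwarz inequality gives
\[
P_t(\Phi<\eta/2)\le(2L^{-1/4}L^{1/8})^{1/2}\to0 .
\]
Since $\Phi$ is bounded, $\E_t\Phi\ge\eta/4$ throughout $[0,t_0]$ once $L$ is large. The generator of the jump process gives
\[
\frac d{dt}\,\E_t\sum_{a\in A}\ln F_a(\Y)=-L\,\E_t\Phi .
\]
Moreover, by nonnegativity of divergence, data processing and \eqref{eq:chi},
\[
\E_t\ln F_a(\Y)=\E_t\ln\frac{P_t(\Y|K_a)}{\prod_iQ_{a,i}(Y_i)}-\E_t\ln\frac{P_t(\Y|K_a)}{P_0(\Y|K_a)}\ge-\kappa t^2L .
\]
Integrating over $[0,t_0]$ yields
\[
\sum_{a\in A}D_a\ge\frac{\eta Lt_0}4-\frac{\ln L}4=\Omega(\sqrt{L\ln L}).
\]
This contradicts \eqref{eq:small} and proves \eqref{eq:G}.

\medskip\noindent\emph{Step 3: a posterior identifies the output letter.}
Fix $a\in A$, input laws $p$ and a letter $x\in\mathcal X_a$. Let $W_x$ be the channel from $X_\ba$ to $Y$ when $X_a=x$, and let $Q$ be its output law under $p_\ba$. Put $\ell_b(x')=W_x(b|x')/Q(b)$. For $\theta>0$, define sets of laws $\pi$ on $\mathcal X_\ba$ by
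\[
B_y=\bigl\{\pi:\ |\E_\pi[\ell_b/\ell_y]-1|\le\theta\text{ for all }b\bigr\},\qquad y\in\mathcal Y .
\]
We claim that, for some $\theta>0$, these sets are at mutual Euclidean distance at least $\theta$ for all $a\in A$, all $x$ and all $p$ within $\theta$ of $\mathcal P$.

Otherwise, let $\theta\to0$. By compactness we obtain $a$, $x$, $p\in\mathcal P$, letters $y\ne y'$ and a law $\pi$ such that
\[
\E_\pi[\ell_b/\ell_y]=\E_\pi[\ell_b/\ell_{y'}]=1\qquad\text{for all }b.
\]
Then $q=\pi/\ell_y$ satisfies $\sum_{x'}q(x')W_x(b|x')=Q(b)$ for all $b$, so it is a prior with output law $Q$. The ratio $\zeta=\ell_{y'}/\ell_y$ satisfies $\E_\pi[\zeta+1/\zeta]=2$, so $\zeta=1$ on the support of $\pi$. Under $q$, both $y$ and $y'$ therefore have posterior $\pi$. This contradicts regularity. We fix $\theta$ as in the claim.

\medskip\noindent\emph{Step 4: on $G$, the nodes learn almost all of $\Y$.}
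Fix $a\in A$. Let $\pi_i$ be the law of $X_{\ba,i}$ given $(\Y,K_a)$. At position $i$, use the sets $B_y$ that belong to $p^{(i)}$ and $x=X_{a,i}$.

On $G$, at most $C_\theta\eta L$ positions have $|\rho_{a,i,b}-1|>\theta$ for some $b$, where $C_\theta$ depends only on $\theta$. Only $o(L)$ positions have $p^{(i)}$ farther than $\theta$ from $\mathcal P$. At all other positions the sets $B_y$ are separated, and $\pi_i\in B_{Y_i}$ by \eqref{eq:rho}.

Using fresh randomness, draw $r$ independent sequences from the posterior $P_{\X_\ba|\Y,K_a}$. Call this tuple $\tilde\X$. Estimate $Y_i$ by the letter $y$ for which $B_y$ is nearest to the empirical law of the $r$ sampled letters at position $i$. At each of the remaining positions, Chebyshev's inequality bounds the error probability by $4/(r\theta^2)$. Given $G$, the expected fraction of wrong estimates is thus at most $C_\theta\eta+4/(r\theta^2)+o(1)$. By Fano's inequality, we can fix $\eta$ and $r$, independently of $L$, such that
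\[
H(\Y|\tilde\X,K_a,G)\le\delta L\qquad\text{for large }L.
\]
A conditional mutual information is at most the expected divergence from any comparison law that depends only on the conditioning variables. With the comparison law $(P_{\X_\ba|J_a,K_a})^{\otimes r}$, we get
\[
I(\tilde\X;\Y|J_a,K_a,G)
\le r\,\E\bigl[D(P_{\X_\ba|\Y,K_a}\|P_{\X_\ba|J_a,K_a})\bigm|G\bigr]
\le\frac{r\Gamma_a}{P(G)}=o(L).
\]
The last step uses \eqref{eq:small} and \eqref{eq:G}. Adding the two bounds gives
\begin{equation}\label{eq:upper}
H(\Y|J_a,K_a,G)\le\delta L+o(L).
\end{equation}

\medskip\noindent\emph{Step 5: the downlink cannot carry this much.}
We have $P(\y|K_a,G)\le P(\y|K_a)/P(G|K_a)$ and $\E[\ln P(G|K_a)\mid G]\ge\ln P(G)$. Hence
\[
H(\Y|K_a,G)\ge\E\Bigl[-\sum_i\ln Q_{a,i}(Y_i)\Bigm|G\Bigr]-\E[\ln F_a(\Y)\mid G]+\ln P(G).
\]
By \eqref{eq:negl} and \eqref{eq:G}, the first term is at least $L(h_a-\delta)-o(L)$. Since $\E[1/F_a]=1$, we have $\E(\ln F_a)^+\le D_a+1$. Therefore $\E[\ln F_a|G]\le L^{1/4}(D_a+1)=o(L)$. Together with \eqref{eq:upper}, this gives
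\[
I(\Y;J_a|K_a,G)\ge L(h_a-2\delta)-o(L)\qquad(a\in A).
\]

The event $G$ is determined by $(\X_1,\X_2,\sigma,\Y)$, so conditioning on it leaves the downlink channel unchanged. Let $\bar p$ be the average over $i$ of the law of $U_i$ given $G$. This law is the same for both nodes, and
\[
I(\Y;J_a|K_a,G)\le m\ln2+I(\mathbf U;\mathbf V_a|G)\le L\bigl(|\mu|/2+I_{\bar p}(U;V_a)\bigr).
\]
It follows that $\min_{a\in A}[I_{\bar p}(U;V_a)-h_a]\ge3\mu/4-o(1)$. For large $L$ this exceeds $\mu$, contrary to \eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:outer}]
Part (a) follows from Lemmas~\ref{lem:window} and~\ref{lem:main}.

For (b) we use a completely erased block, as in \cite{yang}. For some $\gamma>0$, each marginal downlink is a mixture that outputs an independent uniform letter with probability $\gamma$. Tell node $a$ whether this happens in all $L$ uses of a window. Then
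\[
I(\X_\ba;J_a|K_a)\le(1-\gamma^L)I(\X_\ba;\Y|K_a)+\gamma^LI(\X_\ba;\sigma'|K_a).
\]
Since $\sum_a\lambda_aI(\X_\ba;\Y|K_a)\le LS^*$, we obtain $\Lambda(L,m)\ge\gamma^L\Lambda^0(L,m)$, where $\Lambda^0$ refers to a downlink with constant outputs. That downlink has negative margin, because $W$ is positive. Apply Lemma~\ref{lem:main} to it, with its own $L=O(m)$, and then apply Lemma~\ref{lem:window}.
\end{proof}

\section{Forwarding Strategies for a Finite-Memory Relay Node}

Each strategy below works in frames that form independent uses of a discrete memoryless two-way channel. The nodes code across frames according to Shannon's inner bound \cite{shannon}. For independent frame inputs, node $a$ can then receive any rate per frame below the mutual information between the other input and its own output, given its own input. This outer code uses no memory at the RN.

\subsection{Hash-and-Forward Relaying with a Running Hash}

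The RN does not need to store a block before hashing it. Its state can be the hash itself.

\begin{theorem}\label{th:hash}
If $\mu>0$, then $\Delta(m)\le e^{-\Omega(m)}$. If $\mu=0$, then $\Delta(m)=O(\ln m/m)$. Regularity is not required.
\end{theorem}
\begin{proof}
Take $h$ and $p(u)$ attaining \eqref{eq:mu}. The point $h$ is a convex combination of the entropy pairs of at most three maximizers. Schedule these maximizers over $N$ positions so that, in every interval, each occurs within $O(1)$ of its proportional share. The frame inputs have independent letters with the scheduled laws. Hence $\sum_a\lambda_aI(\X_\ba;\Y|\X_a)=NS^*$.

Choose all values $g_i(\sigma,y)$ uniformly from $\{0,1\}^m$ and all values $f_i(\sigma)$ according to $p(u)$, independently. After time $N$ the RN holds its state. After time $N+1$ it broadcasts $\sigma_N$ with a block code, and then it resets. Since $I(U;V_a)\ge h_a>0$ for $a\in A$, this code can have length $O(m)$ and error probability at most $e^{-m}$.

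For a candidate $\y\in\mathcal Y^N$, let $\sigma_i(\y)$ be its state sequence, and put $u_i(\y)=f_{i+1}(\sigma_i(\y))$. With $Q_{a,i}$ as before, node $a\in A$ computes
\[
\xi_i(\y)=\ln Q_{a,i}(y_i)+\ln\frac{p(V_{a,i+1}|u_i(\y))}{p(V_{a,i+1})}.
\]
It accepts $\y$ if $\sigma_N(\y)$ equals the broadcast state and the sum of the $\xi_i(\y)$ over every interval is at least $-m/4$.

For the true sequence, the $\xi_i$ are independent and bounded. Their sum over an interval of length $l$ has mean at least $\mu l-O(1)$. By Hoeffding's inequality, the true sequence fails the test on that interval with probability at most $e^{-c(m+\mu l)^2/l}$, for some $c>0$ and all large $m$.

Now suppose that $\sigma_N$ is received correctly and a wrong $\y$ is accepted. Let $j$ be the first position at which it differs from $\Y$. Let $k\in[j,N]$ be the first time from $j$ on at which the two states coincide. For fixed $j$, $k$ and $y_j,\ldots,y_k$, this coincidence has probability at most $2^{-m}$, because $g_k$ is evaluated at two different arguments.

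Condition on the uplink variables and on the maps $g_i$. For $j\le i<k$, the letters $u_i(\y)$ are then i.i.d.\ and independent of the downlink outputs. Thus $\exp\sum_{i=j}^{k-1}\xi_i(\y)$ has mean $\prod_{i=j}^{k-1}Q_{a,i}(y_i)$. Apply Markov's inequality and sum over $y_j,\ldots,y_k$ and over $j,k$. The total is at most $N^2|\mathcal Y|e^{m/4}2^{-m}$.

Some choice of the maps therefore lets all nodes in $A$ recover $\Y$ with error probability
\[
\varepsilon\le2\Bigl(N^2\max_{1\le l\le N}e^{-c(m+\mu l)^2/l}+N^2|\mathcal Y|e^{m/4}2^{-m}+e^{-m}\Bigr).
\]
By Fano's inequality, each of them loses at most $\ln2+\varepsilon N\ln|\mathcal Y|$ nats per frame, compared with observing $\Y$. A frame has length $N+O(m)$, so $\Delta(m)=O(\varepsilon+m/N)$.

If $\mu>0$, then $(m+\mu l)^2/l\ge4\mu m$, and we take $N=\lfloor e^{c'm}\rfloor$ with $c'>0$ small. If $\mu=0$, we take $N=\lfloor cm^2/(5\ln m)\rfloor$, which gives $\varepsilon=O(1/m)$.
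\end{proof}

\begin{discussion}
For regular $(W,\lambda)$, Theorems~\ref{th:outer} and~\ref{th:hash} give
\[
\Delta(m)=o\bigl(\sqrt{\ln m/m}\bigr)\quad\Longleftrightarrow\quad\mu\ge0 .
\]
For example, let $Y$ be the integer sum of two bits, replaced by each of the other two values with probability $0.1$. Take $\lambda=(1,1)$. This pair is regular, and uniform inputs give $0.447$ bits in each direction. The threshold is $H(Y|X_a)=1.369$ bits. A common downlink with three times the message rate is thus still subject to Theorem~\ref{th:outer}(a).
\end{discussion}

\subsection{The Memory Needed for the Binary Adder Channel}

Let $Y=X_1\oplus X_2\oplus Z$, where $Z$ is Bernoulli$(\epsilon)$ with $0<\epsilon<1/2$. Put $C=\ln2-H(Z)$ and $\lambda=(1,1)$. The downlink is arbitrary, with common-message capacity
\[
C_D=\max_{p(u)}\min_aI(U;V_a).
\]
When $C_D>C$ and memory is unlimited, the sum capacity is $2C$, with or without adaptation. The converse is the cut-set bound, and decoding the sum achieves it, as in \cite{yk}. The next theorem includes the case of two noisy binary symmetric downlinks that are better than the uplink.

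\begin{theorem}\label{th:adder}
For this uplink, let $C<C_D<\ln2$.
\begin{enumerate}
\item[(a)] With restricted encoders, the sum capacity with an $m$-bit RN is $2C-\Theta(\sqrt{\ln m/m})$.
\item[(b)] With adaptive encoders, an $m$-bit RN achieves the sum rate $2C-O(\ln m/m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The only maximizer is the pair of uniform laws. The pair $(W,\lambda)$ is regular, and $\mu=C_D-\ln2<0$. Theorem~\ref{th:outer} gives the converse in (a).

Both schemes use a binary matrix $\mathbf G$ with $k$ rows and $N=\lceil2k\ln2/C\rceil$ columns. Node $a$ encodes a packet $s_a\in\{0,1\}^k$ as $s_a\mathbf G$. The RN seeks $s=s_1\oplus s_2$. After $j$ uses it gives each candidate $s'$ the score
\[
\sum_{i\le j}\ln\bigl(2P_Z(Y_i\oplus(s'\mathbf G)_i)\bigr).
\]
The true score is a random walk with bounded steps of mean $C$. If $\mathbf G$ is uniform, the exponential of a wrong score is a martingale of mean one. Put $\vartheta=k\ln2+5\ln k$. By the maximal inequality, the probability that some wrong score ever reaches $\vartheta$ is at most $k^{-5}$. This event depends only on $\mathbf G$ and the noise. Fix a matrix for which the bound holds.

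We also use the coding theorem for a common message: at any rate below $C_D$, the maximal error probability at both nodes can be made exponentially small in the block length.

(a) Use the first $L=\lceil(\vartheta+\beta\sqrt{k\ln k})/C\rceil$ columns, where $\beta$ is a large constant. By Hoeffding's inequality, the true score ends above $\vartheta$ with probability at least $1-1/k$. The RN selects a candidate of highest score and broadcasts it during the next block. Each node subtracts its own packet and obtains the other packet with error probability $O(1/k)$. By Fano's inequality, the outer code achieves
\[
(k\ln2-O(1))/L=C-O(\sqrt{\ln k/k})
\]
in each direction. The RN stores $O(k)$ bits, so we may take $k=\Theta(m)$.

(b) Fix $C<R'<R''<C_D$. Divide time into slots of $T=\lceil\beta\ln k\rceil$ uses. In each slot the RN broadcasts one flag bit and $d=\lfloor R''T/\ln2\rfloor$ data bits. For large $\beta$, the error probability per slot is at most $k^{-6}$.

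The nodes begin a packet at a slot boundary and send successive coded letters. At the end of each slot, the RN checks whether some score is at least $\vartheta$. If so, it adopts that candidate and raises the flag in the next slot. After that slot the nodes begin their next packets, while the RN broadcasts the adopted sum in its data bits.

Let $\tau$ be the first multiple of $T$ at which the true score is at least $\vartheta$. For this definition, continue the walk beyond $N$ if necessary. Wald's identity gives $C\,\E\tau\le\vartheta+T\ln2$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:tau}
k\ln2/R'\le\tau\le N-T
\end{equation}
except with probability $e^{-\Omega(k)}$. Broadcasting a sum takes $T\lceil k/d\rceil=(1+o(1))k\ln2/R''$ uses. Under \eqref{eq:tau}, it therefore finishes before the next sum is adopted. The RN stores at most $N$ received letters, one sum and a few counters, which is $O(k)$ bits. After any failure it may act arbitrarily within this memory.

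A frame carries $k^3$ packets in
\[
n_0=\lceil k^3(\E\tau+T+1)\rceil+N
\]
uses, after which all parties reset. The extra $N$ uses leave time to broadcast the last sum. Until the first failure, the system agrees with an error-free one whose packet durations are i.i.d.\ copies of $\tau+T$.

Wrong adoptions have total probability at most $k^3k^{-5}$. Downlink errors have total probability $O(k^4)k^{-6}$. Violations of \eqref{eq:tau} have total probability $e^{-\Omega(k)}$. Finally, apply Hoeffding's inequality to the $k^3$ copies of $\min(\tau,N)$. It bounds the remaining probability of running out of time by $e^{-2k^3/N^2}=e^{-\Omega(k)}$.

A frame thus fails with probability $O(k^{-2})$. By Fano's inequality, the outer code achieves
\[
\frac{k^4\ln2\,(1-O(k^{-2}))}{n_0}=C-O\Bigl(\frac{\ln k}k\Bigr)
\]
in each direction. Take $k=\Theta(m)$.
\end{proof}

\section{Conclusions}

For restricted encoders and positive regular uplinks, the HF condition decides whether a relay with little memory can approach Shannon's inner bound. Above the threshold, memory logarithmic in the inverse gap suffices. Below it, every strategy needs more than quadratic memory. For the binary adder with a downlink between the uplink capacity and one bit, we found the exact order and showed that adaptation lowers it. This gives a use for feedback at the nodes, a topic raised at the end of \cite{yk}, on a channel whose capacity it does not change.

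Below the threshold we have matched the converse only for the adder, and for other uplinks we do not claim that the gap tends to zero. We also do not know whether the two $O(\ln m/m)$ bounds, at the threshold and with adaptive encoders, can be improved in general.

\end{document}
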